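# Functional BART under Within-Curve Correlation: A Sharp Trade-off for Working-Independence Posteriors with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional BART (FBART) treats the errors along each response curve as independent. We determine how far its contraction theory extends when each curve also carries a Gaussian random effect whose average has positive variance. We work with $n$ curves, $m$ points per curve, $p$ covariates, regular grids and the in-sample $L_2$ metric. With the prior used in its theory, FBART is consistent at all Hölder regression maps if and only if $m=o(\log n)$.

Our main result covers every prior. Suppose that, under white noise, the posterior contracts at rate $\varepsilon_n=o(n^{-\beta/(2\beta+p)})$ on a ball of maps that are $\beta$-Hölder in the covariates, with $\beta\le1$ and $\beta<p/2$. Under correlation, any rate valid at all infinitely differentiable maps is then at least of order
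$$\lambda_n+\sqrt{\lambda_n/m},\qquad \lambda_n=\min\{n^{-\beta/p},\ n^{-1/2}\varepsilon_n^{1-p/(2\beta)}\}.$$
We construct a prior attaining this bound whenever $\varepsilon_n$ is no faster than the published FBART rate. Consequently, if $m$ grows at least polynomially in $n$, no prior with the adaptive guarantee of FBART retains a polynomial rate over smooth maps under correlation. Versions of the lower bound hold for arbitrary deterministic learning rates and for priors on the error variance. A preliminary test removes the obstruction.

**Keywords:** BART, function-on-scalar regression, generalized Bayes, misspecification, posterior concentration.

## 1 Introduction

Measurements along one curve tend to deviate from the population mean together. A battery that ages quickly, for example, stays below its predicted capacity for many cycles. Methods for longitudinal and functional data often ignore this dependence when fitting the mean, a practice known as working independence (Liang and Zeger, 1986). With a suitable amount of smoothing, the resulting estimators can be rate optimal (Cai and Yuan, 2011).

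Cao, He and Zhang (2025) use an independence likelihood in FBART, a sum of trees with spline-valued leaves, and in its shape-constrained version S-FBART. For white noise they prove contraction at the rate
$$\varepsilon_n^*(\alpha,\beta)=N^{-\alpha\beta/\{\alpha(2\beta+p)+\beta\}}\log^{1/2}N. \tag{1}$$
Here $N$ counts all measurements, $\alpha$ is the smoothness of the curves, and $\beta$ is the smoothness in the covariates. The rate improves with repeated measurements, and the prior does not use the values of $\alpha$ and $\beta$. For dependent errors, their discussion offers a reading of the same likelihood as a quasi-likelihood for the conditional mean.

We ask whether that reading is compatible with (1). For FBART itself it is not. Once $m/\log n\to\infty$, its posterior reproduces the individual random curves instead of their conditional mean (Theorem 3.1).

One might hope that a better prior would keep (1) and tolerate correlation. Theorem 3.2 gives the exact limit of that hope. A posterior that gains in rate from repeated measurements on a rough class must lose on smooth maps under correlation, and we determine the smallest loss up to constants. If $m$ is at least a power of $n$ and (1) holds for every $\beta$, no polynomial rate survives (Corollary 3.4). The two error models are easy to tell apart, and a two-stage procedure performs well under both (Theorem 4.1). The loss therefore comes from updating a fixed prior with an independence likelihood.

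Two lines of earlier work are closest. The first concerns misspecification. Correlated errors are known to make common selectors undersmooth (Opsomer, Wang and Yang, 2001), which motivates cross-validation by whole curves (Rice and Silverman, 1991). Kleijn and van der Vaart (2006) give sufficient conditions for misspecified posteriors to contract. Grünwald and van Ommen (2017) exhibit failures and repair them by learning the rate of a generalized posterior (see also Bissiri, Holmes and Walker, 2016). The mechanism behind Theorem 3.1 is the minimal-penalty phenomenon of Birgé and Massart (2007).

The second line concerns lower bounds for families of procedures. Castillo (2008) treats Gaussian process priors, and Bellec (2018) treats convex penalties. The bounds of Brown and Low (1996) and Hoffmann, Rousseau and Schmidt-Hieber (2015) compare nearby sampling distributions by a change of measure. The threshold $\beta=p/2$ is familiar from least squares over large classes (Birgé and Massart, 1993). Our argument compares two asymptotically singular sampling distributions and assumes nothing about the prior. We know of no earlier bound on the cost of working independence that holds for all priors.

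Section 2 describes the models. Section 3 states the main results, Section 4 gives the two-stage procedure, and Section 5 discusses scope. The proofs are in the Supplementary Materials below.

## 2 Methodology

### 2.1 Notation and model setup

A regression map $\Xi$ assigns a curve $\Xi(\cdot\,;\mathbf x)$ on $[0,1]$ to each $\mathbf x\in[0,1]^p$, with $p$ fixed. For $\alpha>0$ and $\beta\in(0,1]$, the space $\mathcal{HC}^{\alpha,\beta}$ of Cao et al. (2025) has norm
$$\|\Xi\|_{\alpha,\beta}=\sup_{\mathbf x}\|\Xi(\mathbf x)\|_{C^\alpha}+\sup_{\mathbf x\ne\mathbf x'}\frac{\|\Xi(\mathbf x)-\Xi(\mathbf x')\|_{C^\alpha}}{\|\mathbf x-\mathbf x'\|_2^\beta}.$$
We write $\mathcal B^{\alpha,\beta}$ for its unit ball and put $b=\beta/p$. A map is *smooth* if it belongs to $C^\infty([0,1]^{1+p})$.

For $i\le n$ and $j\le m$, we compare two sampling models:
$$P^{\mathrm w}_{\Xi_0,\sigma}:\quad Y_{ij}=\Xi_0(t_j;\mathbf x_i)+\sigma Z_{ij},$$
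$$P^{\mathrm c}_{\Xi_0}:\quad Y_{ij}=\Xi_0(t_j;\mathbf x_i)+U_i(t_j)+Z_{ij}.$$
The $Z_{ij}$ are independent standard normals. The $U_i$ are independent centered Gaussian processes with covariance $\Gamma$, independent of $Z$. Both models have conditional mean $\Xi_0$. Unless stated otherwise, $\sigma=1$. A bar denotes an average over $j$.

The following condition is in force throughout.

**Condition 2.1.** The $n=\nu^p$ covariate vectors are the midpoints of a regular grid on $[0,1]^p$, and $t_j=j/(m+1)$, where $m$ may depend on $n$. The covariance $\Gamma$ is fixed and continuous, and $v_0:=\liminf_n\operatorname{Var}(\bar U_1)>0$.

Random intercepts, Brownian motion and Matérn processes all qualify.

Put $N=nm$. We identify a map with its $n\times m$ array of values and write
$$\langle F,G\rangle=N^{-1}\sum_{i,j}F_{ij}G_{ij},\qquad \|F\|^2=\langle F,F\rangle,\qquad d_n(F,G)=\|F-G\|.$$
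A posterior *contracts at rate* $\varepsilon_n$ at $\Xi_0$ if the expected posterior mass of $\{d_n(\Xi,\Xi_0)>C_n\varepsilon_n\}$ tends to zero for every $C_n\to\infty$. It is *consistent* if this holds for every fixed positive radius.

### 2.2 Review of functional BART

An FBART map is a sum of a fixed number $K$ of trees. Each leaf carries a curve $\boldsymbol\phi^\top\boldsymbol\mu$, where $\boldsymbol\phi$ consists of $J$ B-splines of fixed order $q\ge2$ with equally spaced knots.

We use the prior in Section 4 of Cao et al. (2025):

- The dimension $J\ge q$ satisfies $\log\pi_n(J)\asymp-J(\log J)^r$ for some $r\ge0$.
- A node at depth $d$ splits with probability $\asymp\gamma^{J\log N+d}$, where $\gamma\in(0,1/2)$. Its variable and observed threshold are drawn uniformly from those leaving design points on both sides.
- The leaf vectors are independent $\mathcal N(\mathbf 0,\mathbf I_J/K)$.

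S-FBART truncates each leaf vector to a cone $\mathbf D\boldsymbol\mu\ge\mathbf 0$. If $\tau_1<\dots<\tau_J$ are the knot averages, the constraint says that the polygon through the points $(\tau_l,\boldsymbol\mu(l))$ is nonnegative, nondecreasing or convex. We call such vectors *admissible*. For FBART, all vectors are admissible.

### 2.3 Working-independence posteriors

Let $\pi_n$ be any prior on $n\times m$ arrays. It may depend on the design and on $\Gamma$, but not on the responses. For a deterministic learning rate $\eta_n>0$, the *tempered posterior* is
$$\Pi_n(d\Xi\mid Y)\propto\exp\{-\eta_nN\|Y-\Xi\|^2/2\}\,\pi_n(d\Xi). \tag{2}$$
The *standard posterior* has $\eta_n=1$, as in the theory of FBART.

More generally, let $\vartheta$ collect further parameters. A *residual-based posterior* has the form
$$\Pi_n(d\Xi,d\vartheta\mid Y)\propto\ell_n(\vartheta,\|Y-\Xi\|^2)\,\pi_n(d\Xi,d\vartheta), \tag{3}$$
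where $\ell_n$ is positive and nonincreasing in its second argument, and the normalizing constant is finite. This includes the Gaussian independence likelihood with any joint prior on $(\Xi,\sigma^2)$.

## 3 Posterior Concentration Results

### 3.1 FBART and S-FBART

**Theorem 3.1.** *Consider the standard FBART or S-FBART posterior under $P^{\mathrm c}_{\Xi_0}$, with $\Xi_0\in\mathcal{HC}^{\alpha,\beta}$. For S-FBART, assume that every curve $\Xi_0(\mathbf x)$ has the imposed shape.*

*(i) If $m=o(\log n)$, the posterior is consistent at every such $\Xi_0$.*

*(ii) If $\limsup m/\log n>0$, it is inconsistent at every admissible spline that does not depend on $\mathbf x$, including $\Xi_0=0$.*

*(iii) If $m/\log n\to\infty$, it is inconsistent at every such $\Xi_0$. For FBART, moreover, for every $x>0$,*
$$\Pi_n\big(\|\Xi-\Xi_0-U\|>x\mid Y\big)\longrightarrow0\quad\text{in probability}.$$

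Section S.4 contains the proof. Isolating one curve gains order $m$ in log-likelihood and costs order $J\log N$ in log-prior. Since $J$ is learned, the posterior can keep that cost low.

### 3.2 Arbitrary priors

Fix $\alpha$ and $\beta$, and consider two requirements on one sequence of posteriors.

- **(W)** Under white noise, it contracts at rate $\varepsilon_n$ at every $\Xi_0\in\mathcal B^{\alpha,\beta}$.
- **(C)** Under correlated errors, it contracts at rate $\delta_n$ at every smooth $\Xi_0$.

Both requirements are pointwise in $\Xi_0$. Define
$$L_n=\min\{n,\varepsilon_n^{-1/b}\},\qquad \lambda_n=L_n^{1/2-b}\,n^{-1/2}. \tag{4}$$

**Theorem 3.2.** *Let $b<1/2$ and $\varepsilon_n=o(n^{-b/(2b+1)})$.*

*(i) If the standard posterior of any sequence of priors satisfies (W) and (C), then*
$$\delta_n\gtrsim\lambda_n+\sqrt{\lambda_n/m}.$$

*(ii) If $\varepsilon_n\ge\varepsilon_n^*(\alpha,\beta)$, there are priors whose standard posterior satisfies (W) and (C) with $\delta_n=\lambda_n+\sqrt{\lambda_n/m}$.*

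The two parts are proved in Sections S.2 and S.3. The rate $n^{-b/(2b+1)}$ is the minimax rate for $n$ scalar responses (Stone, 1982). The assumption on $\varepsilon_n$ thus says only that the posterior gains something in rate from repeated measurements. As $\varepsilon_n$ decreases, $\lambda_n$ increases until it reaches $n^{-b}$.

**Theorem 3.3.** *Let $b<1/2$.*

*(i) If a tempered posterior satisfies (W) and (C) with $\varepsilon_n=o(n^{-b/(2b+1)})$, then $\delta_n\gtrsim\lambda_n$.*

*(ii) Suppose a residual-based posterior satisfies (C), and satisfies (W) with $\varepsilon_n=o(n^{-b})$ uniformly for $\sigma$ in compact subsets of $(0,\infty)$. Then $\delta_n\gtrsim n^{-b}$.*

The proof is also in Section S.2.

**Corollary 3.4.** *Let $m\ge n^\theta$ for some $\theta>0$, and fix $\alpha>0$. Suppose a standard or tempered posterior satisfies (W) with $\varepsilon_n=\varepsilon_n^*(\alpha,\beta)$ for every $\beta\in(0,1]$. Then, for every $\zeta>0$, there is a smooth map at which it fails to contract at rate $n^{-\zeta}$ under correlated errors. The same holds for a residual-based posterior if (W) is uniform for $\sigma$ in compact sets.*

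*Proof.* Choose $\beta$ so small that $b<\min\{\zeta,1/2\}$ and $2b+b/\alpha<\theta$. The exponent in (1) equals $b/(1+2b+b/\alpha)$, so $\varepsilon_n^*=o(n^{-b})$ and $\lambda_n=n^{-b}$. Apply Theorem 3.3. ∎

**Remark 3.5.** Shape information does not remove these lower bounds. Their proofs use (W) and (C) only at maps $c(1+t+t^2)+f(\mathbf x)$ with $|f|\le c/2$, whose curves are strictly positive, increasing and convex. If (W) holds uniformly over $\mathcal B^{\alpha,\beta}$, Proposition S.3 gives the same bounds at each individual map of norm less than one, including zero.

## 4 Pretested FBART

Split each grid line in the first coordinate into consecutive pairs, discarding one point if $\nu$ is odd. For the resulting set of pairs $\mathcal P$, put
$$\hat v=\frac1{2|\mathcal P|}\sum_{(i,i')\in\mathcal P}(\bar Y_i-\bar Y_{i'})^2-\frac1m .$$
If $\hat v\le1/\log n$, report the FBART posterior. Otherwise, first multiply every splitting probability by $\exp(-m\log^2n)$.

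**Theorem 4.1.** *Let $\Xi_0\in\mathcal{HC}^{\alpha,\beta}$ for any $\alpha>0$ and $\beta\in(0,1]$. Under $P^{\mathrm w}_{\Xi_0,1}$, the pretested posterior equals the FBART posterior with probability tending to one. Under $P^{\mathrm c}_{\Xi_0}$, it contracts at rate $(\log^2n/n)^{\beta/(2\beta+p)}$.*

Section S.5 contains the proof. For random intercepts, the second rate is minimax up to logarithms. Indeed, on maps constant in $t$, the curve averages are sufficient and form a scalar regression with $n$ observations.

## 5 Discussion

These results do not contradict the white-noise theorems of Cao et al. (2025). They show that, for densely observed curves, no choice of prior extends the adaptive guarantee (1) to correlated errors with a polynomial rate. To obtain both, the procedure must respond to the dependence, for example through a test, a data-driven penalty or a model for the covariance. Our lower bounds do not apply to such procedures, or to mixed models whose random effects are kept separate from the reported map.

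The results concern exact posteriors, Gaussian errors, regular grids and the metric $d_n$. They do not describe finite MCMC runs or the out-of-sample error of a posterior mean. The prior in Theorem 3.2(ii) serves to prove sharpness and depends on $\alpha$, $\beta$, $\varepsilon_n$ and $\Gamma$. We have not proved that Theorem 3.3(ii) is sharp.

## Supplementary Materials

### S.1 Preliminary lemmas

We abbreviate "with probability tending to one" to w.h.p. and often omit the index $n$. Put $e=Y-\Xi_0$, $h=\Xi-\Xi_0$ and
$$\Lambda(\Xi)=\langle e,h\rangle-\|h\|^2/2 .$$
The standard posterior is proportional to $e^{N\Lambda}d\pi_n$. We call $\int e^{N\Lambda}d\pi_n$ the *evidence*. Independence of the curves gives $\|e\|^2=\mathbb E\|e\|^2+O_P(n^{-1/2})$, so $\|e\|\le C$ w.h.p. Our upper bounds use the usual prior-mass and sieve arguments (Ghosal and van der Vaart, 2017).

**Lemma S.1.** *Let $X$ have independent, identically distributed centered Gaussian rows, whose covariance has trace at most $C_0m$. Then $\operatorname{Var}\langle X,h\rangle\le C_0\|h\|^2/n$ for fixed $h$. For a subspace $E\subset\mathbb R^n$ and $x>0$, with probability at least $1-e^{-x}$,*
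$$|\langle X,h\rangle|\le C\|h\|\sqrt{(\dim E+1+x)/n}\qquad\text{for all }h\in E\otimes\mathbb R^m+\mathbb R\Xi_0 .$$

*Proof.* The $N\times N$ covariance of $X$ has operator norm at most $C_0m$, which gives the first claim. The projection of $X$ on the displayed space has expected squared Euclidean norm at most $(\dim E+1)C_0m$. Its Euclidean norm is a $\sqrt{C_0m}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives the second claim. ∎

For a forest $\mathbb T$, let $S$ be its total number of splits, and let $E_{\mathbb T}\subset\mathbb R^n$ be the span of its leaf indicators. Then $\dim E_{\mathbb T}\le S+K$, and all maps on this forest lie in $E_{\mathbb T}\otimes\mathbb R^m$.

**Lemma S.2.** *For FBART and S-FBART, the following hold for large $n$.*

*(a) At most $2^{2s+K}(pn)^s$ forests have $s$ splits, and $\pi_n(S=s\mid J)\le2^KN^{-sJ/2}$.*

*(b) For fixed $a\in(0,1)$, forests with $S\le an$ generate at most $\exp\{Cna\log(e/a)\}$ spaces $E_{\mathbb T}$.*

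*(c) Let $\Xi^*$ be a single-tree map with $s$ splits, depth $O(\log n)$ and admissible leaf vectors $\boldsymbol\mu_\ell\in\mathbb R^J$. Then*
$$\log\pi_n(\|\Xi-\Xi^*\|_\infty\le1/N)\ge\log\pi_n(J)-C(s+1)J\log(NJ)-K\sum_\ell\|\boldsymbol\mu_\ell\|_2^2 .$$

*Proof.* (a) A forest shape is determined by marking its $2s+K$ nodes as internal or terminal in preorder. Each split has at most $pn$ rules. Each shape has probability at most $(C\gamma^{J\log N})^s$, and $\log(1/\gamma)>1/2$.

(b) Consider one tree with $s$ splits. At each internal node $v$, record the variable, which side has fewer design points, and their number $k_v$. Together with the shape, these data determine the partition of the design.

Nodes containing at least $k$ points form a subtree with at most $n/k$ leaves. Its branching nodes are those with $k_v\ge k$, so there are at most $n/k$ of them. The $j$th largest $k_v$ is therefore at most $n/j$, and $\prod_vk_v\le n^s/s!$.

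Since $\sum_kk^{-2}<2$, at most $2^sX^2$ sequences of $s$ positive integers have product at most $X$. There are at most $4^s$ shapes, so the number of partitions is at most $(16p)^s(en/s)^{2s}$. Sum over $s\le an$ and take the $K$th power.

(c) Use the given tree as the first tree, and leave the others unsplit with target vector zero. Each split has probability at least $c\gamma^{J\log N+C\log n}/(pn)$. Each terminal node has probability at least $1/2$.

Consecutive knot averages differ by at least $c/J$. Hence the cube $\mathcal Q$ of radius $c'J^{-2}$ around $(e^{\tau_l}/4)_{l\le J}$ lies in $[0,1]^J$ and satisfies all three shape constraints. Require each leaf vector to lie in its target plus $(KN)^{-1}\mathcal Q$. These vectors are admissible. Since the B-splines sum to one, the resulting map is within $1/N$ of $\Xi^*$. Truncation only increases the density on the cone, so multiplying volumes by lower bounds for the Gaussian density proves the claim. ∎

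On the set in (c), $N|\Lambda(\Xi)-\Lambda(\Xi^*)|\le\|e\|+\|\Xi^*-\Xi_0\|+1$. Thus (c) bounds the evidence from below, even when $\Xi^*$ depends on the data.

We also use Schoenberg's operator $\mathcal V_Jf=\sum_lf(\tau_l)\phi_l$. Its coefficients are admissible whenever $f$ has the required shape. The value $\mathcal V_Jf(t)$ is an average of values of $f$ within $C/J$ of $t$.

### S.2 Proofs of Theorem 3.2(i) and Theorem 3.3

We couple a correlated data set with a white-noise data set whose mean follows the signs of the local averages of $U$. We then compare the two posteriors on a half-space.

The comparison is the monotone likelihood ratio argument (Karlin and Rubin, 1956). Suppose two likelihoods satisfy $\ell\ge c\ell'$ on a set $H$ and $\ell\le c\ell'$ off $H$, for some $c>0$. Then, under any common prior, the first posterior gives $H$ at least as much mass as the second.

Suppose one of the asserted bounds fails. After passing to a subsequence, we are in one of three cases:

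- **(A)** The posterior is standard or tempered, and $\delta=o(\lambda)$.
- **(B)** The posterior is standard, and $m\delta^2=o(\lambda)$.
- **(R)** The posterior is residual-based, $\lambda=n^{-b}$, and $\delta+\varepsilon=o(\lambda)$.

All limits in this section are along that subsequence.

**Proposition S.3.** *In each case there are radii $\rho_n$ with $\rho_n/\varepsilon_n\to\infty$, and bounded $\sigma_n\ge1/2$, equal to one in (A) and (B), with the following property. If the posterior contracts at rate $\delta_n$ under $P^{\mathrm c}_G$ for a map $G$, then there are smooth maps $g_n$, constant in $t$, such that $\|g_n\|_{\alpha,\beta}\to0$ and*
$$\mathbb E^{\mathrm w}_{G+g_n,\sigma_n}\,\Pi_n\big(d_n(\Xi,G+g_n)\le\rho_n\mid Y\big)\longrightarrow0 .$$

*Proof.* **Step 1: a perturbation aligned with $U$.** For $\xi\in(0,1/2)$, set
$$k=\lfloor\xi^{2/\beta}L^{1/p}\rfloor,\quad M=k^p,\quad a=\xi k^{-\beta},\quad \rho=\varepsilon/\sqrt\xi,\quad \delta'=\delta/\xi .$$
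Then $k\le\nu/4$. Since $L^{-b}\ge\varepsilon$, we also have $a\ge\varepsilon/\xi$, and so $\rho\le\sqrt\xi\,a$.

Fix a smooth $\chi$ with values in $[0,1]$, supported inside the unit cube and equal to one on $[1/4,3/4]^p$. Let $\chi_1,\dots,\chi_M$ be its rescaled copies on the cubes of side $1/k$, viewed as maps constant in $t$. Define
$$W_\ell=\langle U,\chi_\ell\rangle,\qquad g=a\sum_{\ell=1}^M\operatorname{sign}(W_\ell)\chi_\ell,\qquad w=\mathbb E\langle U,g\rangle .$$
For all signs, $\|g\|\le a$ and $\|g\|_{\alpha,\beta}\le C\xi$.

By Condition 2.1, the $W_\ell$ are independent centered normals with variances of order $1/(nM)$. As $\langle U,g\rangle=a\sum_\ell|W_\ell|$, we obtain
$$w\asymp a\sqrt{M/n},\qquad \langle U,g\rangle=w\{1+O_P(M^{-1/2})\}, \tag{5}$$
with constants independent of $\xi$.

The assumption on $\varepsilon$ gives $L/n^{1/(2b+1)}\to\infty$. Hence $L^{-2b}=o(\lambda)$, and $n^{-1/2}=o(\lambda)$ because $b<1/2$. For fixed $\xi$, we have $a\asymp L^{-b}$ and $w\asymp\lambda$. We can therefore let $\xi=\xi_n\to0$ so slowly that
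$$M\to\infty,\qquad w\to0,\qquad a^2+n^{-1/2}=o(w), \tag{6}$$
and so that $\delta'=o(w)$ in (A), $m\delta'^2=o(w)$ in (B), and $\delta'+\rho=o(w)$ in (R). These choices do not depend on $G$.

**Step 2: coupling.** In case (R), put $\sigma^2=\mathbb E\|U+Z\|^2-w$. Otherwise put $\sigma=1$. Define
$$Y=G+U+Z,\qquad Y'=G+g+\sigma Z .$$
The law of $Y$ is $P^{\mathrm c}_G$. Given the signs, the law of $Y'$ is $P^{\mathrm w}_{G+g,\sigma}$. Given $(U,Z)$, draw $\Xi$ and $\Xi'$ from the posteriors at $Y$ and $Y'$ respectively. For an array $F$, put
$$T(F)=\langle Y-Y',F-G\rangle .$$

We claim that, for a threshold $s=w/2+o_P(w)$,
$$\Pi_n(T\ge s\mid Y)\ge\Pi_n(T\ge s\mid Y'). \tag{7}$$
For (2), the ratio of the two likelihoods is proportional to $\exp(\eta_nNT)$, so we can take $s=w/2$. For (3), take
$$s=\tfrac12\big(\|U+Z\|^2-\|g+\sigma Z\|^2\big).$$
Then $T(F)\ge s$ exactly when $\|Y-F\|\le\|Y'-F\|$, and (7) follows because $\ell_n$ is nonincreasing. Our choice of $\sigma$ gives $s=w/2+O_P(a^2+n^{-1/2})$, which has the required form by (6).

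**Step 3: an accurate $\Xi'$ lies above the threshold.** Write $\Xi'=G+g+h'$. By (5), (6) and the independence of $Z$ and $g$,
$$T(G+g)=\langle U,g\rangle-\|g\|^2+(1-\sigma)\langle Z,g\rangle=w+o_P(w).$$
We show that $\langle Y-Y',h'\rangle=o_P(w)$ on the event $\{\|h'\|\le\rho\}$. In case (R), this follows from Cauchy–Schwarz and $\rho=o(w)$.

In the other cases $Y-Y'=U-g$, and $|\langle g,h'\rangle|\le a^2=o(w)$. Decompose $U=U^\parallel+U^\perp$, where $U^\parallel=\mathbb E(U\mid W_1,\dots,W_M)$. The covariance of $U^\parallel$ has rank at most $M$ and operator norm at most $Cm$. Thus $\mathbb E\|U^\parallel\|^2\le CM/n$, and
$$|\langle U^\parallel,h'\rangle|=O_P(\rho\sqrt{M/n})=O_P(\sqrt\xi\,w)=o_P(w).$$
The Gaussian array $U^\perp$ is independent of $(W,Z)$, and hence of $h'$. Its covariance is dominated by that of $U$, so $\langle U^\perp,h'\rangle=O_P(\rho/\sqrt n)=o_P(w)$. We conclude that
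$$\mathbb P\big(\|h'\|\le\rho,\ T(\Xi')<s\big)\to0. \tag{8}$$

**Step 4: $\Xi$ lies below the threshold.** Put $h=\Xi-G$. By assumption, $\|h\|\le\delta'$ w.h.p. In cases (A) and (R), Cauchy–Schwarz gives $T(\Xi)=o_P(w)$.

In case (B), $|\langle g,h\rangle|\le a\delta'=o(w)$ w.h.p., so it suffices to show that $\langle U,h\rangle\le w/4$ w.h.p. Let $Q$ be the posterior at the data $G+Z$, conditioned on $\{\|h\|\le\delta'\}$. This ball has positive prior mass for large $n$, and $Q$ is independent of $U$. Conditioned on the same ball, the posterior at $Y$ is proportional to $e^{N\langle U,h\rangle}Q(dh)$.

By Jensen's inequality, Lemma S.1 and (6), its normalizing constant satisfies
$$\int e^{N\langle U,h\rangle}dQ\ge\exp\Big(N\Big\langle U,\int h\,dQ\Big\rangle\Big)\ge e^{-Nw/16}\quad\text{w.h.p.}$$
On the other hand, for large $n$,
$$\mathbb E\int_{\langle U,h\rangle>w/4}e^{N\langle U,h\rangle}dQ\le e^{-Nw/4}\sup_{\|h\|\le\delta'}\mathbb Ee^{2N\langle U,h\rangle}\le e^{-Nw/4+CNm\delta'^2}\le e^{-Nw/8}.$$
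Since $Nw\to\infty$, Markov's inequality gives the required bound.

In every case, then, $\mathbb P(T(\Xi)\ge s)\to0$. By (7), also $\mathbb P(T(\Xi')\ge s)\to0$. Together with (8), this gives $\mathbb P(\|h'\|\le\rho)\to0$. That probability is an average over sign vectors, and we obtain $g_n$ by choosing a vector whose value is at most the average. ∎

It remains to pass from the moving maps $G+g_n$ to one fixed map, which we do by a gliding-hump argument. Take $G_0=c(1+t+t^2)$, with $0<c<1$ so small that $\|G_0\|_{\alpha,\beta}\le1/2$.

Given a smooth $G_{j-1}$, requirement (C) allows us to apply Proposition S.3 at $G_{j-1}$. Choose $n_j>n_{j-1}$ so large that the expectation in the proposition is at most $1/4$ and
$$\|g_{n_j}\|_{\alpha,\beta}\le2^{-j-1}\min\{c,\ \rho_{n_i},\ N_{n_i}^{-1/2}:i<j\}.$$
Set $G_j=G_{j-1}+g_{n_j}$. These maps converge to some $G_\infty\in\mathcal B^{\alpha,\beta}$, and
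$$\|G_\infty-G_j\|_\infty\le\tfrac14\min\{\rho_{n_j},N_{n_j}^{-1/2}\}.$$

At sample size $n_j$ and noise level $\sigma_{n_j}$, the white-noise laws with means $G_j$ and $G_\infty$ differ by at most $1/4$ in total variation. Under $G_\infty$, the expected posterior mass within $\rho_{n_j}/2$ of $G_\infty$ is therefore at most $1/2$ for every $j$. Since $\rho_n/\varepsilon_n\to\infty$, this contradicts (W), or its uniform version in case (R). ∎

### S.3 Proof of Theorem 3.2(ii)

The assumptions imply
$$m\to\infty,\qquad N\varepsilon^2\to\infty,\qquad \varepsilon^2=o(\lambda),\qquad n^{-2b/(2b+1)}\le\lambda\le n^{-b}$$
for large $n$. We take
$$\pi_n\propto\pi^{(1)}+e^{-N\lambda}\pi^{(2)} .$$
The first component will dominate under white noise and the second under correlation.

**The first component.** Let $Q_l$ be the orthogonal projection that averages curves within each half-open dyadic cube of side $2^{-l}$. Let $s$ be the least integer with $2^{sp}\ge L$. Then $\|Q_s\Xi-\Xi\|\le C\varepsilon$ on $\mathcal B^{\alpha,\beta}$; when $L=n$, the projection $Q_s$ is the identity.

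The unit ball of $C^\alpha[0,1]$ has sup-norm $\varepsilon$-entropy $O(\varepsilon^{-1/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $Q_s\mathcal B^{\alpha,\beta}$ contains an $\varepsilon$-net $\mathcal A$ with
$$\log|\mathcal A|\le CL\varepsilon^{-1/\alpha}\le CN\varepsilon^2 .$$
Let $\pi^{(1)}$ be uniform on $\mathcal A$.

**The second component.** Let $E\subset\mathbb R^n$ consist of the polynomials of degree at most $n^\zeta$ in each covariate, evaluated on the grid. As $n\lambda^2\ge n^{(1-2b)/(1+2b)}$, we can fix $\zeta>0$ such that $(\dim E)\log n=o(n\lambda^2)$. Take a basis of $E$ that is orthonormal for the empirical measure.

Under $\pi^{(2)}$, let $\Xi_{ij}=F_{ij}+R_i$. The columns of $F$ have independent standard normal coefficients in this basis. Independently, the $R_i$ are independent $\mathcal N(0,v)$ variables, where
$$\omega:=\frac{mv}{1+mv}=C_2\lambda$$
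and the constant $C_2$ is chosen below.

**Verification of (W).** Some point of $\mathcal A$ lies within $C\varepsilon$ of $\Xi_0$, so the evidence is at least $e^{-CN\varepsilon^2}$ w.h.p. Under white noise $\mathbb Ee^{N\Lambda}=1$. The second component therefore contributes $O_P(e^{-N\lambda})$, which is negligible.

For each $\Xi\in\mathcal A$, we have $\mathbb P(\Lambda>-\|h\|^2/4)\le e^{-N\|h\|^2/32}$. By a union bound, the points with $\|h\|>C_n\varepsilon$ contribute at most $e^{-NC_n^2\varepsilon^2/4}$ w.h.p. This proves (W).

**Verification of (C).** Let $\Xi_0$ be smooth. By Lemma S.1, w.h.p. $\|Q_le\|^2\le C(2^{lp}+s)/n$ for all $l\le s$. On $\mathcal B^{\alpha,\beta}$ we have $\|Q_0\Xi\|\le1$ and $\|(Q_l-Q_{l-1})\Xi\|\le C2^{-l\beta}$. Telescoping gives, w.h.p.,
$$\max_{\mathcal A}\Lambda\le|\langle e,\Xi_0\rangle|+C\sum_{l=0}^s2^{-l\beta}\sqrt{(2^{lp}+s)/n}\le C_1\lambda. \tag{9}$$
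The constant $C_1$ does not depend on $\Xi_0$, since $\langle e,\Xi_0\rangle=O_P(n^{-1/2})=o_P(\lambda)$.

For the second component, put $f=F-\Xi_0$, and let $A$ replace each row of an array by its average. Integrating out the $R_i$ turns $e^{N\Lambda}$ into $\exp[N\{c_n+\tilde\Lambda(f)\}]$, where
$$c_n=\frac\omega2\|Ae\|^2+\frac{\log(1-\omega)}{2m},\qquad \tilde\Lambda(f)=\langle e-\omega Ae,f\rangle-\frac12\|f\|^2+\frac\omega2\|Af\|^2 .$$
Lemma S.1 applies to $e-\omega Ae$. It shows that w.h.p., for all $F$,
$$-\lambda\|f\|-\|f\|^2/2\le\tilde\Lambda(f)\le\lambda\|f\|-\|f\|^2/4. \tag{10}$$

By Jackson's theorem, polynomial approximation of a smooth function converges faster than any power of the degree. So $\Xi_0$ is within $o(1/n)$ of its projection on $E\otimes\mathbb R^m$. That projection has coefficients bounded by $\|\Xi_0\|_\infty$. Matching each coefficient to within $1/n$ gives
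$$\pi^{(2)}(\|f\|\le\lambda)\ge e^{-Cm(\dim E)\log n}\ge e^{-N\lambda^2}.$$
By (10), $\int e^{N\tilde\Lambda}d\pi^{(2)}\ge e^{-3N\lambda^2}$, while $\tilde\Lambda\le-8\lambda^2$ when $\|f\|>8\lambda$. Within this component, the posterior thus concentrates on $\|f\|\le8\lambda$.

Next, $\|Ae\|^2\ge v_0/2$ w.h.p. and $m\to\infty$, so $c_n\ge\omega v_0/5$ w.h.p. Choose $C_2$ with $C_2v_0/5\ge C_1+2$. The weighted second component then contributes at least $\exp\{N(C_1+1)\lambda-3N\lambda^2\}$. By (9), its posterior probability tends to one.

Finally, given $F$ and $Y$, the $R_i$ are independent $\mathcal N(\omega(\bar e_i-\bar f_i),\ \omega/m)$. Consequently
$$\mathbb E(\|R\|^2\mid F,Y)\le\omega^2\|e-f\|^2+\omega/m\lesssim\lambda^2+\lambda/m$$
w.h.p. on $\{\|f\|\le8\lambda\}$. Markov's inequality proves (C). ∎

### S.4 Proof of Theorem 3.1

The *dyadic tree* halves the coordinates in turn. We omit splits that leave one side without design points, and move the other thresholds to observed values. This tree separates all design points at depth $O(\log n)$.

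**Part (i).** Fix $\eta>0$. Stop the dyadic tree at a large fixed depth. In each leaf use $\mathcal V_J\Xi_0(\mathbf x)$ for one of its design points, with $J$ large and fixed. Lemma S.2(c) shows that the evidence is at least $e^{-\eta N}$ w.h.p.

Fix $x>0$ and a small $a>0$. We have $\Lambda\le\|e\|^2/2\le C$ w.h.p. By Lemma S.2(a), forests with $S>an$ contribute at most $Ce^{CN}N^{-an/2}$. This is eventually below $e^{-N}$, because $m=o(\log n)$.

For the remaining forests, Lemmas S.1 and S.2(b) give, w.h.p. and simultaneously,
$$|\langle e,h\rangle|\le C\sqrt{a\log(e/a)}\,\|h\| .$$
For small $a$, it follows that $\Lambda\le-x^2/4$ whenever $\|h\|>x$. Taking $\eta<\min\{1,x^2/4\}$ proves consistency.

**A criterion for inconsistency.** On $\{\|h\|\le x\}$ we have $\Lambda\le Cx$ w.h.p. Inconsistency therefore follows if, along a subsequence, the evidence is at least $e^{cN}$ w.h.p. for some $c>0$. For $B>0$, put $I_B=\{i:\bar e_i>B\}$. Condition 2.1 gives $|I_B|\ge c_Bn$ w.h.p. for some $c_B>0$.

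**Part (ii).** Along a subsequence, $\log N\le Cm$. Let $\Xi^*$ equal $\Xi_0+B$ at the design points indexed by $I_B$, and $\Xi_0$ at the others. Adding a positive constant preserves admissibility.

To represent $\Xi^*$, keep only the $|I_B|-1$ dyadic splits that separate points of $I_B$. Then isolate each of those points by at most $2p$ further splits. The depth remains $O(\log n)$, and $N\Lambda(\Xi^*)\ge m|I_B|B^2/2$. By Lemma S.2(c), the log-evidence is w.h.p. at least
$$|I_B|\{mB^2/2-C\log N-C(1+B^2)\},$$
with $C$ independent of $B$. For a large fixed $B$, this is at least $cN$.

**Part (iii).** Now $n\log N=o(N)$. Use the full dyadic tree and
$$\Xi^*(\mathbf x_i)=\mathcal V_J\Xi_0(\mathbf x_i)+\mathbb I\{i\in I_1\}.$$
For large fixed $J$, we have $\Lambda(\Xi^*)\ge c_1/4$ w.h.p., and the cost in Lemma S.2(c) is $o(N)$. This proves inconsistency for both priors.

For the last assertion, condition on $U$. The data then follow a white-noise model with mean array $\Xi_1=\Xi_0+U$. Define $\Lambda$ and the evidence relative to $\Xi_1$, and take
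$$\Xi^*(\mathbf x_i)=\mathcal V_J\{\Xi_0(\mathbf x_i)+U_i\}.$$
Continuity of $\Gamma$ and Jensen's inequality give $\sup_n\mathbb E\|\Xi^*-\Xi_1\|^2\to0$ as $J\to\infty$. For fixed $J$, this squared distance is within $O_P(n^{-1/2})$ of its mean, and the squared norms of the leaf vectors sum to $O_P(n)$. So, for every $\eta>0$, the evidence is at least $e^{-\eta N}$ w.h.p.

Consider the sieve $\{J\le aN,\ SJ\log N\le aN\}$. By Lemma S.2(a) and the tail of $\pi_n(J)$, its complement has prior mass at most $e^{-c_aN}$ for some $c_a>0$. As $\mathbb E(e^{N\Lambda}\mid U)=1$, the complement has vanishing posterior mass.

The sieve is covered by $e^{CaN}$ linear spaces of dimension at most $(K+1)aN$. Gaussian concentration and a union bound give $|\langle Z,\Xi-\Xi_1\rangle|\le C\sqrt a\,\|\Xi-\Xi_1\|$ throughout the sieve, w.h.p. For small $a$, we obtain $\Lambda\le-x^2/4$ whenever $\|\Xi-\Xi_1\|>x$. Comparison with the evidence finishes the proof. ∎

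### S.5 Proof of Theorem 4.1

The pairs are independent, and the true means within a pair differ by $O(n^{-b})$. Hence $\hat v=O_P(n^{-2b}+n^{-1/2})$ under white noise, while $\hat v=\operatorname{Var}(\bar U_1)+o_P(1)$ under correlation. The test selects the correct model w.h.p. It remains to analyze the modified prior under $P^{\mathrm c}_{\Xi_0}$.

Put $u=(\log^2n/n)^{b/(2b+1)}$. Lemma S.1 and the count in Lemma S.2(a) show that w.h.p., for all forests,
$$N\Lambda\le-N\|h\|^2/4+Cm(S+1)\log n .$$
The modified prior gives $\{S=s\}$ mass at most $2^Ke^{-sm\log^2n}$. Summing over $s$, the maps with $\|h\|>C_nu$ contribute at most
$$\exp(-NC_n^2u^2/4+Cm\log n). \tag{11}$$

For the evidence, use a dyadic tree with order $u^{-1/b}$ leaves. In each leaf, approximate the true curve at one design point as follows, where $\alpha'=\min\{\alpha,1\}$.

- If $m\le n^{2/\alpha'}$, take $J=2q(m+1)$. Each B-spline is nonzero at no more than one $t_j$, so bounded coefficients interpolate the curve on the grid.
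- Otherwise, take $J=\lceil\sqrt m\,\rceil$ and use $\mathcal V_J$, whose error is $O(1/n)$.

In both cases $\|\Xi^*-\Xi_0\|\le Cu$, $J\log(NJ)\le Cm\log n$ and $-\log\pi_n(J)\le Cm\log^rn$. The proof of Lemma S.2(c) applies with an extra cost of $m\log^2n$ per split. It gives prior mass at least
$$\exp(-Cmu^{-1/b}\log^2n)=\exp(-CNu^2)$$
near $\Xi^*$. By Lemma S.1, $\Lambda(\Xi^*)\ge-Cu^2$ w.h.p. The evidence is therefore at least $e^{-CNu^2}$, which dominates (11). ∎
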